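# Sharp limits of social learning with irrational agents and monotone decision making policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential Bayesian learning of a binary state when a known positive fraction of the agents decide by tossing a coin. Wang and Djurić showed that the social belief converges to the truth if the remaining agents draw their decisions from their posteriors. We determine how much this random policy can be improved by policies that are fixed in advance and monotone in the private belief. The signals are conditionally independent, and their known distributions are arbitrary and may vary across agents.

We prove that the random policy learns if and only if the fourth powers of the Hellinger distances of the signals have a divergent sum. When the sum converges, no finite collection of monotone policies learns, however it is assigned to the agents. With a separate monotone policy for each agent, the exact criterion is the divergence of a sum of squared Cramér distances. For identically distributed signals and every $m$, we find the number of agents needed to reach a fixed accuracy with $m$ monotone policies, up to factors independent of $m$ and of the signals. All these limits are attained by the random policy once part of its randomization is made public.

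**Keywords:** social learning, irrational agents, random decision making, lower bounds, Kakutani dichotomy

## 1. Introduction

Agents who act in sequence pass on only part of what they know. If they choose the more probable of two hypotheses, learning can stop when the likelihood ratios are bounded [2]. Wang and Djurić [1] considered a network in which some agents act irrationally and the others choose each hypothesis with its posterior probability. They showed that this random policy learns from any informative, identically distributed signals. In that setting it cannot be improved on whether learning occurs, but it may waste much information. We ask how much it wastes, and whether another policy can do better.

Several other forms of randomization have been studied. In [3], learning was obtained from random private preferences. In [4], agents with binary signals occasionally reveal them, and the optimal decay of the error was found. Noisy observation of myopic decisions was treated in [5, 6], and [6] gave a necessary and sufficient Hellinger condition on the observation channels for independent garbling and unbounded signals. These results concern a fixed signal distribution. In [7], sampling from the posterior was combined with a non-Bayesian prior. Learning was proved there also for non-identical signals whose informativeness is bounded away from zero.

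For an observer of the signals themselves, Kakutani's theorem [8] settles the non-identical case. Let $H_n$ be the Hellinger distance between the two laws of the $n$th signal. If these laws are equivalent for each $n$, the observer learns exactly when $\sum H_n^2=\infty$.

In this paper we find the counterparts of this criterion in the network of [1], for monotone policies that are fixed in advance and known to all. The main contributions are as follows.

1. The random policy learns exactly when $\sum H_n^4=\infty$. If it fails on a sequence of signals, then so does every assignment of finitely many monotone policies, even one designed for that sequence.
2. With unlimited variety of monotone policies, learning is possible exactly when $\sum\Gamma_n^2=\infty$. Here $\Gamma_n$ is the Cramér distance between the two laws of the belief induced by the $n$th signal.
3. For identically distributed signals, we determine up to constants the number of agents needed with any given number of monotone policies.

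For example, consider unit-variance Gaussian signals whose means differ by $n^{-s}$. The critical value of $s$ is $1/4$ for finitely many monotone policies, $1/3$ for arbitrary monotone policies, and $1/2$ for unrestricted strategies. For $1/4<s\le1/3$, the number of distinct monotone policies needed among the first $n$ agents has growth exponent $4s-1$. We are not aware of earlier results of the form 1–3.

Section 2 sets up the model and Section 3 describes the policies. The bounds are proved in Section 4. Section 5 treats the Gaussian model and shows that neither monotonicity nor the irrational agents can be dropped. Section 6 concludes.

## 2. Problem formulation

The hypotheses $\mathcal H_0$ and $\mathcal H_1$ are equally likely. We write $\mathbb P_k,\mathbb E_k$ under $\mathcal H_k$, and $\mathbb P,\mathbb E$ for the mixture. Agent $A_n$ sees the decisions $\alpha_{1:n-1}$ and a signal $y_n$. Under $\mathcal H_k$ the signals are independent, with known densities $\phi_{k,n}$ with respect to some dominating measures. The social and private beliefs are
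$$\pi_n=\mathbb P(\mathcal H_1\mid\alpha_{1:n}),\qquad \beta_n=\mathbb P(\mathcal H_1\mid\alpha_{1:n-1},y_n).$$

Independently of everything else, each agent is irrational with probability $\xi$, and then draws $\alpha_n\sim\mathrm{Ber}(\eta)$. The numbers $\xi,\eta\in(0,1)$ are known, but the identities of the irrational agents are not. We put $a=\xi\min(\eta,1-\eta)$.

The action likelihoods are
$$l_n^{(k)}=\mathbb P_k(\alpha_n=1\mid\alpha_{1:n-1})\in[a,1-a],$$
and their difference is $D_n=l_n^{(1)}-l_n^{(0)}$. Let $v_n=\pi_n(1-\pi_n)$ and $r_n=\mathbb P(\alpha_n=1\mid\alpha_{1:n-1})$. Bayes' rule gives
$$\pi_n-\pi_{n-1}=\frac{v_{n-1}D_n(\alpha_n-r_n)}{r_n(1-r_n)}.$$
Since $\pi_n$ is a $\mathbb P$-martingale,
$$\mathbb Ev_{n-1}-\mathbb Ev_n=\mathbb E\frac{v_{n-1}^2D_n^2}{r_n(1-r_n)}\ge4\,\mathbb E\big[v_{n-1}^2D_n^2\big].\tag{1}$$

As in [1], performance is measured through the expected social belief. We use the nonincreasing sequence
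$$e_n=1-\mathbb E_1\pi_n=\mathbb E_0\pi_n=2\mathbb Ev_n.$$
The system *learns* if $e_n\to0$. It *stalls* if $0<\lim\pi_n<1$ almost surely under both hypotheses.

Let $b_n=\phi_{1,n}(y_n)/(\phi_{0,n}(y_n)+\phi_{1,n}(y_n))$ be the belief induced by the signal alone. The Hellinger, Cramér and total variation distances are given by
$$H_n^2=\int\big(\sqrt{\phi_{1,n}}-\sqrt{\phi_{0,n}}\big)^2,$$
$$\Gamma_n^2=\int_0^1\big(\mathbb P_0(b_n\le t)-\mathbb P_1(b_n\le t)\big)^2dt,\qquad T_n=\frac12\int|\phi_{1,n}-\phi_{0,n}|.$$

## 3. Decision making policies

Following [1, Eq. (7)], a *policy* is a Borel function $f:[0,1]\to[0,1]$. A rational agent who uses it chooses $\alpha_n=1$ with probability $f(\beta_n)$. A *profile* assigns a policy to each agent. It is fixed in advance and known to all, and it may depend on $\xi$, $\eta$ and all the signal distributions. As a benchmark we also consider *unrestricted strategies*, in which a rational decision is any randomized function of $(\alpha_{1:n-1},y_n)$.

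### 3.1. Monotone policies

A policy is *monotone* if it is nondecreasing or nonincreasing, and a profile is monotone if all its policies are. The deterministic policy $f(\beta)=\mathbf 1\{\beta>1/2\}$ and the random policy $f(\beta)=\beta$ are monotone. So is the policy of any agent who minimizes expected loss with private error costs that are independent of the state and the signals.

The random policy is *cascade-free*: $D_n\ne0$ for every social belief in $(0,1)$ and every pair of distinct signal distributions [1, Lemma 2]. This property forces monotonicity.

**Proposition 1.** *Every cascade-free policy is strictly monotone.*

*Proof:* Let $0\le\beta'<\beta''\le1$, and take the social belief $\pi=(\beta'+\beta'')/2$. Consider a binary signal whose high value has probability $\beta''/(2\pi)$ under $\mathcal H_1$ and $(1-\beta'')/(2-2\pi)$ under $\mathcal H_0$. The private belief is $\beta'$ or $\beta''$, and $D_n$ is a positive multiple of $f(\beta'')-f(\beta')$. For a fully revealing signal, $D_n$ is a positive multiple of $f(1)-f(0)$.

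Both differences are therefore nonzero. If their signs were opposite, a lottery between the two experiments, with its outcome included in the signal, would give $D_n=0$ for suitable weights. Hence all the differences $f(\beta'')-f(\beta')$ have the same sign. $\square$

### 3.2. Random policy with public labels

The random policy can be implemented by choosing $\alpha_n=\mathbf 1\{\beta_n>U_n\}$, where the $U_n$ are independent and uniform on $(0,1)$. Given $m_n\in\mathbb N^+\cup\{\infty\}$, we publish in advance the labels $J_n=\lceil m_nU_n\rceil$, with $J_n=U_n$ if $m_n=\infty$.

Conditionally on the labels, this is a monotone profile. For finite $m_n$, agent $A_n$ uses
$$f_n(\beta)=\min\{1,(m_n\beta-J_n+1)_+\},$$
which is one of $m_n$ possible policies. For $m_n=\infty$ it uses a known threshold. The choice $m_n\equiv1$ gives the random policy of [1].

## 4. Analysis

Our bounds depend on each signal through one function. Let $\nu_n$ be the law of $b_n$ under $\mathbb P$. Its laws under $\mathcal H_1$ and $\mathcal H_0$ are then $2b\,\nu_n(db)$ and $2(1-b)\nu_n(db)$. Define
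$$K_n(t)=(1-\xi)\begin{cases}\int_{[0,t]}(2-4b)\,\nu_n(db),&0\le t\le1/2,\\[2pt] \int_{[t,1]}(4b-2)\,\nu_n(db),&1/2\le t\le1.\end{cases}$$
The two expressions agree at $1/2$ because $\nu_n$ has mean $1/2$. If $E$ is either $\{b_n>t\}$ or $\{b_n\ge t\}$, then
$$0\le(1-\xi)\big(\mathbb P_1(E)-\mathbb P_0(E)\big)\le K_n(t),\tag{2}$$
with equality on the right unless $t$ is an atom of $\nu_n$. Integrating over $t$ gives
$$\|K_n\|_1=(1-\xi)(\mathbb E_1b_n-\mathbb E_0b_n)=\frac{1-\xi}2\int\frac{(\phi_{1,n}-\phi_{0,n})^2}{\phi_{1,n}+\phi_{0,n}}.$$
Thus the three distances correspond to three norms of $K_n$:
$$\tfrac12H_n^2\le\frac{\|K_n\|_1}{1-\xi}\le H_n^2,\qquad\frac{\|K_n\|_2}{1-\xi}=\Gamma_n,\qquad\frac{\|K_n\|_\infty}{1-\xi}=T_n.\tag{3}$$

Call $F:[0,1]\to[0,1]$ a *bump of height* $\tau=F(1/2)$ if it is nondecreasing on $[0,1/2]$, nonincreasing on $[1/2,1]$, and satisfies $F(t)\ge\tau-4|t-1/2|$. The last condition implies
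$$\tau^2\le4\|F\|_1,\qquad\tau^3\le6\|F\|_2^2.\tag{4}$$
The definition of $K_n$ shows that it is a bump. (Its unimodality is a standard fact; see [2].) For $0\le h\le\|K_n\|_\infty$, the functions $(K_n-h)_+$ and $\min(K_n,h)$ are bumps too.

For bounded $F\ge0$ on $[0,1]$ and real $m\ge1$, set
$$Q(F;m)=\inf\big\{m\|F_1\|_1^2+\|F_2\|_2^2:\ F=F_1+F_2,\ F_1,F_2\ge0\big\},$$
and let $Q(F;\infty)=\|F\|_2^2$. This is a squared form of Peetre's interpolation functional [9]. We write $Q_n(m)=Q(K_n;m)$. Using $\|F_2\|_1\le\|F_2\|_2$ and the trivial decompositions, we get
$$\tfrac12\|K_n\|_1^2\le Q_n(m)\le\min\big\{m\|K_n\|_1^2,\|K_n\|_2^2\big\}.\tag{5}$$
Also, $Q_n(cm)\le cQ_n(m)$ for $c\ge1$.

**Lemma 1.** *For finite $m$, the infimum defining $Q_n(m)$ is attained by $F_1=(K_n-h)_+$ and $F_2=\min(K_n,h)$ for some $h\in[0,\|K_n\|_\infty]$.*

*Proof:* Given any decomposition, choose $h$ so that $M=\min(K_n,h)$ has the same integral as $F_2$. Where $F_2>M$ we have $M=h$, and where $F_2<M$ we have $F_2+M\le2h$. Hence $F_2^2-M^2\ge2h(F_2-M)$ everywhere, so $\|M\|_2\le\|F_2\|_2$. It therefore suffices to minimize over $h$, and the cost is continuous in $h$. $\square$

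### 4.1. Random policy with public labels

**Theorem 1.** *For the scheme of Section 3.2, the average $\bar e_n$ of $e_n$ over the labels satisfies*
$$\bar e_n\le2\Big(64+3\sum_{i\le n}Q_i(m_i)\Big)^{-1/3}.$$
*The averaged error probability of a rational agent $A_{n+1}$ is at most $\bar e_n$. If $\sum_iQ_i(m_i)=\infty$, almost every realization of the labels gives a profile that learns.*

*Proof:* Condition on the labels and decisions of the first $n-1$ agents. Write $\pi=\pi_{n-1}$, $v=v_{n-1}$ and $m=m_n$. Then $\beta_n=\chi(b_n)$, where
$$\chi(t)=\frac{\pi t}{\pi t+(1-\pi)(1-t)},\qquad\chi'(t)\ge v.$$
The function $F=K_n\circ\chi^{-1}$ is unimodal. Each decomposition of $F$ pulls back to one of $K_n$, and a change of variables gives $Q(F;m)\ge v^2Q_n(m)$.

Suppose $m<\infty$, and let $d_j$ be the mean of $F$ on the bin $[(j-1)/m,j/m]$. By (2), $D_n=d_{J_n}$. The conditional mean of $D_n^2$ is therefore $M=m^{-1}\sum_jd_j^2$.

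Let $F_1$ be the restriction of $F$ to a bin containing its mode $\pi$ together with the adjacent bins, and let $F_2=F-F_1$. By Cauchy–Schwarz, $m\|F_1\|_1^2\le3M$. On each remaining bin, $F$ is at most its mean on the next bin toward the mode, so $\|F_2\|_2^2\le M$. Hence $4M\ge Q(F;m)$. This also holds for $m=\infty$, where the conditional mean of $D_n^2$ is $\|F\|_2^2$.

Put $V_n=\bar e_n/2>0$. From (1) and Jensen's inequality,
$$V_n\le V_{n-1}-Q_n(m_n)V_{n-1}^4.$$
It follows that $V_n^{-3}\ge V_{n-1}^{-3}+3Q_n(m_n)$. Since $V_0^{-3}=64$, the bound is proved.

The variable $U_{n+1}$ is independent of the state and of $\beta_{n+1}$. A rational $A_{n+1}$ thus errs with probability $2\mathbb E[\beta_{n+1}(1-\beta_{n+1})]\le\bar e_n$, by Jensen's inequality. The last claim holds because $e_n$ is nonincreasing for every realization of the labels. $\square$

### 4.2. Monotone policies

We now prove the converse. Throughout this subsection, $C$ denotes constants that depend only on $a$.

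Let $z_n=\log(\pi_n/(1-\pi_n))$. Under a profile, $D_n$ is a function of $z_{n-1}$. Under $\mathbb P_1$, the sequence $e^{-z_n}$ is a martingale with mean one. Put
$$\kappa_n=\mathbb E_1[z_n-z_{n-1}\mid\alpha_{1:n-1}],\qquad L_n=\mathbb E_1z_n=\sum_{i\le n}\mathbb E_1\kappa_i.$$
Here $L_n$ is the Kullback–Leibler divergence between the two laws of $\alpha_{1:n}$. The mean value theorem and the $\chi^2$ bound on this divergence give
$$|D_n|\le|z_n-z_{n-1}|\le|D_n|/a,\qquad0\le\kappa_n\le2D_n^2/a.\tag{6}$$
Two applications of Jensen's inequality give
$$e_n=\mathbb E_1\frac1{1+e^{z_n}}\ge\exp\big(-L_n-\mathbb E_1\log(1+e^{-z_n})\big)\ge\tfrac12e^{-L_n}.\tag{7}$$

Our task is to bound $L_n$. A monotone policy can be very informative at some social beliefs, and a profile could try to keep the social belief there. The next two lemmas limit this possibility. Define
$$W_n=\big[z_{n-1}-|D_n|/a,\ z_{n-1}+|D_n|/a\big],$$
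an interval that contains both possible values of $z_n$. We write $|B|$ for Lebesgue measure.

The first lemma is a discrete local time bound. It uses the familiar representation of a divergence as a mixture of piecewise linear ones [10].

**Lemma 2.** *For every profile and every open set $B\subset\mathbb R$,*
$$\sum_i\mathbb E_1\big[\kappa_i\mathbf 1\{W_i\subset B\}\big]\le|B|.$$

*Proof:* Let $\psi_x(z)=(1-e^{x-z})_+$ and
$$\gamma_i(x)=\mathbb E_1[\psi_x(z_i)-\psi_x(z_{i-1})\mid\alpha_{1:i-1}].$$
Since $\psi_x$ is a convex function of $e^{-z}$, we have $\gamma_i(x)\ge0$. Since $0\le\psi_x\le1$, telescoping gives $\sum_i\mathbb E_1\gamma_i(x)\le1$. If $x\notin W_i$, then $\psi_x$ is affine in $e^{-z}$ on $W_i$, so $\gamma_i(x)=0$.

For $z\ge-R$ we have $\int_{-R}^\infty\psi_x(z)\,dx=z+R-1+e^{-R-z}$. Taking $R$ large and using the martingale property gives $\int\gamma_i(x)\,dx=\kappa_i$. Consequently $\kappa_i\mathbf 1\{W_i\subset B\}\le\int_B\gamma_i(x)\,dx$. Take expectations and sum over $i$. $\square$

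The second lemma is a discrete analogue of Krylov's estimate for one-dimensional diffusions [11]. Its proof tracks the distance between two independent copies of the system, in the spirit of the interaction functionals of kinetic theory [12].

**Lemma 3.** *For every profile and all deterministic $1$-Lipschitz functions $\rho_i:\mathbb R\to[0,\infty)$,*
$$\sum_{i\le n}\mathbb E_1\big[D_i^2\mathbf 1\{|D_i|\le\rho_i(z_{i-1})\}\big]\le25\Big((2L_n+1)\sum_{i\le n}\|\rho_i\|_2^2\Big)^{1/2}.$$

*Proof:* Let $(z_i')$ be an independent copy of $(z_i)$, both under $\mathbb P_1$. Condition on both histories up to time $i-1$, and write $d=z_{i-1}-z'_{i-1}$ and $X=z_i-z_{i-1}$. By Jensen's inequality, the conditional mean of $|z_i-z_i'|$ is at least that of $|d+X|$ minus $\kappa_i'$. By Jensen's inequality and (6), the conditional mean of $|d+X|$ is at least
$$\max\{|d|-\kappa_i,\ |D_i|-|d|\}\ge|d|-\kappa_i+(|D_i|-2|d|)_+.$$
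Since $2(-z)_+\le e^{-z}$, we also have $\mathbb E_1|z_n|\le L_n+1$. Summing over $i$ yields
$$\sum_{i\le n}\mathbb E_1\big(|D_i|-2|z_{i-1}-z'_{i-1}|\big)_+\le\mathbb E_1|z_n-z_n'|+2L_n\le4L_n+2.\tag{8}$$

For a half-open dyadic interval $I$ of any length, let $p_{i,I}$ be the $\mathbb P_1$-probability of the event
$$z_{i-1}\in I,\qquad4|I|\le|D_i|<8|I|,\qquad|D_i|\le\rho_i(z_{i-1}).$$
For fixed $i$, these events partition $\{0<|D_i|\le\rho_i(z_{i-1})\}$. When the event for $I$ occurs in both copies, the integrand in (8) is at least $2|I|$. Therefore
$$\sum_{i\le n}\sum_I|I|\,p_{i,I}^2\le2L_n+1.\tag{9}$$

If $p_{i,I}>0$, then $\rho_i\ge4|I|$ somewhere on $I$, and so $\rho_i\ge3|I|$ throughout $I$. Each point lies in one dyadic interval of each length. Summing a geometric series gives
$$\sum_{I:\,p_{i,I}>0}|I|^3=\int\sum_{I\ni x:\,p_{i,I}>0}|I|^2\,dx\le\frac4{27}\|\rho_i\|_2^2.\tag{10}$$
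The sum in the lemma is at most $64\sum_{i,I}|I|^2p_{i,I}$. Apply Cauchy–Schwarz with (9) and (10), and note that $64\sqrt{4/27}<25$. $\square$

Monotonicity enters only in the next lemma. Its exceptional set is a level set of the Hardy–Littlewood maximal function. It depends on the policy but not on the signal, so one set serves all the agents who share that policy.

**Lemma 4.** *Let $f$ be monotone and $\lambda\in[1,\infty]$. There is an open set $B\subset\mathbb R$, depending only on $f$ and $\lambda$, with $|B|\le2/\lambda$ and the following property. For every agent $A_n$ using $f$, there is a $1$-Lipschitz function $\rho_n\ge0$ with $\|\rho_n\|_2^2\le CQ_n(\lambda)$ such that*
$$W_n\not\subset B\quad\Longrightarrow\quad|D_n|\le\max\{15\|K_n\|_1,\ \rho_n(z_{n-1})\}.$$

*Proof:* Replacing $f$ by $1-f$ changes only the sign of $D_n$ at each social belief, so assume that $f$ is nondecreasing. Let $\sigma(x)=1/(1+e^{-x})$ on $[-\infty,\infty]$, and write $z=z_{n-1}$ and $K=K_n$.

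*Step 1: reduction to thresholds.* For $s\in(0,1)$, the set $\{f>s\}$ is $(\sigma(t_s),1]$ or $[\sigma(t_s),1]$ for some $t_s\in[-\infty,\infty]$. We have $f=\int_0^1\mathbf 1\{f>s\}\,ds$ and $\beta_n=\sigma(z+\sigma^{-1}(b_n))$. Hence (2) gives
$$|D_n|\le\int_0^1K(\sigma(t_s-z))\,ds.\tag{11}$$
Let $\mu$ be the image of Lebesgue measure under $s\mapsto t_s$, restricted to $\mathbb R$. It has mass at most one and depends only on $f$.

Let $B$ be the union of all bounded open intervals $I$ with $\mu(I)>\lambda|I|$. Any compact subset of $B$ has a finite cover by such intervals in which no point is covered more than twice. Thus $|B|\le2/\lambda$. If $\lambda<\infty$, every compact interval $I$ containing a point outside $B$ satisfies $\mu(I)\le\lambda|I|$, as we see by enlarging $I$ slightly.

*Step 2: Lipschitz majorants.* For a bump $F$ of height $\tau$, define
$$\widetilde F(x)=\sup_{|w|\le1}\big(3F(\sigma(w))-|x-w|\big)_+.$$
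This function is $1$-Lipschitz, is at most $3\tau$, and dominates $3F\circ\sigma$ on $[-1,1]$.

For $0<s<\tau$, the set $\{\widetilde F>3s\}$ is a union of open intervals of radius at most $3\tau$. Their centers are the points of the interval $\{|w|\le1:F(\sigma(w))>s\}$, which contains zero. The union is therefore an interval containing zero. Because $\sigma'>1/6$ on $[-1,1]$, its length is at most $6|\{F>s\}|+6\tau$. Integrating over levels and using (4), we obtain
$$\|\widetilde F\|_1\le90\|F\|_1,\qquad\|\widetilde F\|_2^2\le378\|F\|_2^2.\tag{12}$$

Write $K=F_1+F_2$ as in Lemma 1 with $m=\lambda$, taking $F_1=0$ if $\lambda=\infty$. Both parts are bumps. Set
$$R_k(z)=\int\widetilde F_k(t-z)\,\mu(dt),\qquad k=1,2.$$
Each $R_k$ is $1$-Lipschitz, and $\|R_k\|_p\le\|\widetilde F_k\|_p$ for $p=1,2,\infty$. If $|x|>1$, then $|\sigma(x)-1/2|>1/5$, so unimodality gives $K(\sigma(x))\le5\|K\|_1$. By (11),
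$$|D_n|\le5\|K\|_1+\tfrac13R_1(z)+\tfrac13R_2(z)\le\max\{15\|K\|_1,R_1(z),R_2(z)\}.\tag{13}$$
For $\lambda=\infty$, the lemma follows with $\rho_n=R_2$.

*Step 3: truncation of $R_1$.* Let $\lambda<\infty$, and let $\tau_1$ be the height of $F_1$. Suppose that $W_n\not\subset B$ and $|D_n|\le R_1(z)$. Then $|D_n|\le3\tau_1$, so some $x\notin B$ satisfies $|x-z|\le3\tau_1/a$.

For $0<s<3\tau_1$, the interval $z+\{\widetilde F_1>s\}$ contains $z$. Lengthening its closure by at most $3\tau_1/a$ makes it contain $x$. Step 1 now gives
$$R_1(z)=\int_0^{3\tau_1}\mu\big(z+\{\widetilde F_1>s\}\big)\,ds\le\lambda\big(\|\widetilde F_1\|_1+9\tau_1^2/a\big).$$
By (4) and (12), this is at most $M=(90+36/a)\lambda\|F_1\|_1$.

In view of (13), the implication in the lemma holds with $\rho_n=\max\{R_2,\min(R_1,M)\}$. This function is $1$-Lipschitz, and
$$\|\rho_n\|_2^2\le\|R_2\|_2^2+M\|R_1\|_1\le C\big(\|F_2\|_2^2+\lambda\|F_1\|_1^2\big)=CQ_n(\lambda).\qquad\square$$

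**Theorem 2.** *Let $f^1,f^2,\dots$ be finitely or countably many monotone policies, and let $A_i$ use $f^{j(i)}$. Choose any weights $\lambda_j\in[1,\infty]$, and put*
$$\delta=\sum_j1/\lambda_j,\qquad S_n=\sum_{i\le n}Q_i(\lambda_{j(i)}).$$
*Then, for a constant $C$ depending only on $a$,*
$$e_n\ge\tfrac12\exp\big(-C(\delta+\sqrt{S_n}+S_n)\big).$$
*If $\delta<\infty$ and $\sup_nS_n<\infty$, the system stalls.*

*Proof:* Apply Lemma 4 to each pair $(f^j,\lambda_j)$, and let $B$ be the union of the resulting sets. Then $|B|\le2\delta$. For every agent and every history, at least one of the following holds:
$$W_i\subset B,\qquad|D_i|\le15\|K_i\|_1,\qquad|D_i|\le\rho_i(z_{i-1}).$$
We bound the three contributions to $L_n$ by Lemma 2, by (5), and by Lemma 3, respectively. For the last two we also use $\kappa_i\le2D_i^2/a$. This gives
$$L_n\le2\delta+CS_n+C\sqrt{(2L_n+1)S_n}.$$
Since $L_n$ is finite, it follows that $L_n\le C(\delta+\sqrt{S_n}+S_n)$. The first claim follows from (7).

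If $\delta$ and $\sup_nS_n$ are finite, then $\mathbb E_1|z_n|\le L_n+1$ is bounded. The social belief converges almost surely, and Fatou's lemma shows that its limit lies in $(0,1)$ under $\mathbb P_1$. Exchanging the names of the hypotheses replaces $f^j(\beta)$ by $f^j(1-\beta)$ and $K_i(t)$ by $K_i(1-t)$. This preserves all the assumptions, so the same conclusion holds under $\mathbb P_0$. $\square$

### 4.3. Asymptotic learning

Theorems 1 and 2 involve the same functional, and together they give exact criteria.

**Theorem 3.** *In the model of Section 2, the following hold for every sequence of signal distributions.*

*(a) If $\sum H_n^4=\infty$, the random policy learns. Otherwise, every profile with finitely many distinct monotone policies stalls.*

*(b) If $\sum\Gamma_n^2=\infty$, some profile of deterministic threshold policies learns. Otherwise, every monotone profile stalls.*

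*(c) Learning is possible with unrestricted strategies if and only if $\sum T_n^2=\infty$.*

*Proof:* (a) By (3) and (5), $Q_n(1)$ is bounded above and below by constant multiples of $H_n^4$. Apply Theorem 1 with $m_n=1$, and Theorem 2 with $\lambda_j=1$.

(b) We have $Q_n(\infty)=(1-\xi)^2\Gamma_n^2$. Apply Theorem 1 with $m_n=\infty$, and Theorem 2 with $\lambda_j=\infty$.

(c) This part is an elementary variant of Kakutani's criterion. Every strategy satisfies $|D_n|\le T_n$, so (6) and (7) give necessity. The strategy $\mathbf 1\{b_n>1/2\}$ has $D_n=(1-\xi)T_n$. By (1), it satisfies $\sum T_n^2(\mathbb Ev_{n-1})^2<\infty$, which gives sufficiency. $\square$

By Proposition 1 and part (a), no cascade-free common policy learns on any sequence of signals on which the random policy fails.

The failures in (a) and (b) also affect individual decisions. The overlap of two product measures is at least the product of the overlaps of their factors. Hence $A_{n+1}$ errs with probability at least
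$$(1-T_{n+1})\,\mathbb E\min(\pi_n,1-\pi_n)\ge(1-T_{n+1})e_n/2.$$
In both cases $T_n\to0$ by (3) and (4), so the errors of the rational agents do not vanish.

The bounds are also sharp in the identically distributed setting of [1].

**Theorem 4.** *Suppose the signals are identically distributed and informative, and write $Q(m)=Q_1(m)$. Fix $0<\varepsilon<1/2$. For $m\in\mathbb N^+\cup\{\infty\}$, let $N(m)$ be the least $n$ for which some profile with at most $m$ distinct monotone policies has $e_n\le\varepsilon$. Then*
$$\frac{c_1}{Q(m)}\le N(m)\le\frac{c_2}{Q(m)},$$
*where $c_1,c_2>0$ depend only on $a$ and $\varepsilon$.*

*Proof:* Apply Theorem 1 with $m_n\equiv m$. Once $3nQ(m)\ge(2/\varepsilon)^3$, some realization of the labels has $e_n\le\varepsilon$. Since $Q(m)\le1$, this gives the upper bound.

For the lower bound, take $C$ from Theorem 2 and choose $\delta_0\in(0,1]$ with $C\delta_0\le\frac12\log\frac1{2\varepsilon}$. Give each policy the weight $m/\delta_0$. Then $\delta\le\delta_0$ and $S_n\le nQ(m)/\delta_0$. If $e_n\le\varepsilon$, we must have
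$$C(\sqrt{S_n}+S_n)\ge\tfrac12\log\tfrac1{2\varepsilon},$$
which bounds $nQ(m)$ from below. $\square$

In particular, for fixed $\xi,\eta,\varepsilon$, the random policy needs of order $H_1^{-4}$ agents. No common monotone policy saves more than a constant factor, even if it is tailored to the signal.

## 5. Examples

### 5.1. Gaussian signals

Let $y_n\sim\mathcal N(0,1)$ under $\mathcal H_0$ and $y_n\sim\mathcal N(\theta_n,1)$ under $\mathcal H_1$, with $0<\theta_n\le1$. Then $H_n^2\asymp\theta_n^2$ and $T_n\asymp\theta_n$. We claim that, with constants depending only on $\xi$,
$$Q_n(m)\asymp\min\{m\theta_n^4,\ \theta_n^3\}.\tag{14}$$
The upper bound follows from (3), (5) and $\|K_n\|_2^2\le\|K_n\|_1\|K_n\|_\infty$. For the lower bound, one of the two bumps in Lemma 1 has height at least $\|K_n\|_\infty/2$, and (4) applies to it. For $m=\infty$, apply (4) to $K_n$ itself.

For $\theta_n=n^{-s}$ with $s>0$, Theorem 3 gives the following thresholds.

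| Rules of the rational agents | Learning is possible if and only if |
|---|---|
| The random policy | $s\le1/4$ |
| Finitely many monotone policies | $s\le1/4$ |
| Arbitrary monotone profiles | $s\le1/3$ |
| Unrestricted strategies | $s\le1/2$ |

Between the first two thresholds we can determine how diverse the agents must be.

**Corollary 1.** *Let $\theta_n=n^{-s}$ with $1/4<s\le1/3$. Some monotone profile learns while using $O(n^{4s-1})$ distinct policies among its first $n$ agents. Every monotone profile that uses $O(n^c)$ of them, with $0\le c<4s-1$, stalls.*

*Proof:* Let $m_n$ be the largest power of two not exceeding $n^{4s-1}$. The scheme of Section 3.2 uses fewer than $2m_n$ policies up to agent $n$. Since $m_n\le n^s$, (14) gives $Q_n(m_n)\asymp1/n$, and Theorem 1 applies.

For the converse, number the policies in order of first appearance, so that $j(n)=O(n^c)$. Choose $p>1$ with $cp<4s-1$, and let $\lambda_j=j^p$. Then $\delta<\infty$, and $Q_n(\lambda_{j(n)})=O(n^{cp-4s})$ is summable. Theorem 2 applies. $\square$

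### 5.2. The irrational agents are needed

Take $\xi=0$. Let $y_n$ reveal the state with probability $p_n=1/(n+1)$ and be uninformative otherwise. Then $H_n^2=2p_n$ and $\Gamma_n=T_n=p_n$, so all three series in Theorem 3 converge.

Under the random policy, $D_n=p_n$ and $r_n=\pi_{n-1}$. The equality in (1) gives
$$e_n=\tfrac12\prod_{i\le n}(1-p_i^2)\to\tfrac14.$$
Under the deterministic policy, all agents choose zero until one of them receives a signal revealing $\mathcal H_1$. The history of $n$ zeros has probability one under $\mathcal H_0$ and $1/(n+1)$ under $\mathcal H_1$. Thus $e_n=1/(n+2)$.

In this example the deterministic policy learns and the random policy does not. By Theorem 3(a), this cannot happen for any $\xi\in(0,1)$.

### 5.3. Monotonicity is needed

We return to $\xi\in(0,1)$. We construct a single policy, continuous on $(0,1)$, that learns from signals on which every monotone profile stalls. Let $\omega_j=R^j$ for a large constant $R$, and consider the Weierstrass-type function
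$$G(z)=\sum_{j\ge1}\omega_j^{-1/4}\big(\cos\omega_jz+\sin2\omega_jz\big).$$
For large $R$ we have $|G|\le1/2$. Set $f(\sigma(z))=1/2+G(z)$ and $f(0)=f(1)=1/2$.

The agents come in blocks, and block $j$ consists of $\lceil\omega_j^{5/2}\rceil$ consecutive pairs. Member $k\in\{1,2\}$ of each pair has a symmetric binary signal with log-likelihood ratio $\pm k/\omega_j$. In block $j$, (3) gives $\Gamma_n^2\le T_nH_n^2=O(\omega_j^{-3})$. Hence $\sum\Gamma_n^2<\infty$, and every monotone profile stalls.

Under $f$, member $k$ of a pair, acting at social log-odds $z$, has
$$D_n=(1-\xi)\tanh\Big(\frac{k}{2\omega_j}\Big)\big[G(z+k/\omega_j)-G(z-k/\omega_j)\big].$$
The $j$th term of $G$ contributes $\omega_j^{-1/4}\Phi_k(\omega_jz)$ to the bracket, where
$$\Phi_k(x)=-2\sin k\,\sin x+2\sin2k\,\cos2x.$$
We bound the earlier terms by their derivatives and the later ones by their amplitudes. Their total contribution is at most
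$$\omega_j^{-1/4}\sum_{i\ge1}\big(12R^{-3i/4}+4R^{-i/4}\big).\tag{15}$$

Since $\sin1\sin4\ne\sin^22$, a common zero of $\Phi_1$ and $\Phi_2$ would require $\sin x=\cos2x=0$, which is impossible. By periodicity, $\max(|\Phi_1|,|\Phi_2|)\ge c_0>0$. Choose $R$ so that the sum in (15) is below $c_0/4$.

By (6), the first member of a pair changes $\omega_jz$ by $O(\omega_j^{-1/4})$. For large $j$ and every history, each pair therefore contains an agent with $|D_n|\ge c\,\omega_j^{-5/4}$, for a fixed $c>0$. It follows that $\sum D_n^2=\infty$ along every history. By (1), $\sum v_{n-1}^2D_n^2<\infty$ almost surely. The almost sure limit of $v_n$ must then be zero, and the system learns.

## 6. Conclusions

In a network with a fixed positive fraction of irrational agents, the random policy of Wang and Djurić learns whenever any finite collection of monotone policies does. Its exact requirement is $\sum H_n^4=\infty$. Within monotone profiles, this can be weakened only by using infinitely many publicly known policies, and then exactly to $\sum\Gamma_n^2=\infty$. For identically distributed signals, the functional $Q(m)$ gives the benefit of $m$ policies up to constant factors. In each case, an optimal profile is obtained by publishing part of the randomness that the random policy already uses. Non-monotone policies can do better on particular signals, but they are not cascade-free.
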